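\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{framed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newcommand{\eps}{\epsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}

\title{Dynamic PageRank in Sparse Graphs:\\ Algorithms and a Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
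We study data structures that report the PageRank of a queried vertex in a directed graph undergoing edge insertions and deletions. Jayaram et al.~(ICALP 2024) showed that storing a multiplicative approximation of the whole PageRank vector takes almost linear time per update. They asked whether this can be avoided by an implicit representation or by restricting the graph class. We answer this question, and conditionally determine all subgraph-closed classes on which subpolynomial time is possible.

First, we give a deterministic fully dynamic data structure that returns $1+\alpha$ multiplicative approximations in $\poly(\log(n/\alpha)/\eps)$ amortized time per operation, where $\eps$ is the jump probability. It requires only that the underlying undirected graph stays in a class of polynomial expansion, such as planar graphs or graphs excluding a fixed minor. The lower bound for explicit maintenance already holds in such classes.

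Second, we locate the boundary of tractability for constant $\eps$ and inverse-polynomial error. If the cliques that occur as depth-$r$ minors in a subgraph-closed class have size $2^{o(r)}$, the same data structure takes $n^{o(1)}$ amortized time. In every other subgraph-closed class polynomial time is necessary, assuming a non-uniform, almost-everywhere form of the Online Matrix-Vector hypothesis. For small enough constant $\eps$, the hardness extends to polynomial-factor approximations.
\end{abstract}

\section{Introduction}

PageRank was proposed by Brin and Page~\cite{BP98} for ordering web pages, and is now a standard measure of importance in directed networks. A surfer follows a random outgoing edge with probability $1-\eps$, and jumps to a uniformly random vertex with probability $\eps$. The PageRank $\pi_v$ is the long-run fraction of time that the surfer spends at $v$. We consider the \emph{fully dynamic} problem, in which edges of an $n$-vertex graph are inserted and deleted. The goal is a \emph{$1+\alpha$ multiplicative approximation}, that is, a value in $[(1-\alpha)\pi_v,(1+\alpha)\pi_v]$.

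The two established approaches to dynamic PageRank are to maintain a sample of random walks~\cite{BCG10} and to propagate residuals by local pushes~\cite{ZLG16}. Both are \emph{explicit}: they store a current estimate for every vertex. Jayaram, \L\k{a}cki, Mitrovi\'c, Onak and Sankowski~\cite{JLMOS24} proved that no explicit algorithm can be fast in directed graphs. For every $\delta>0$, even a factor-$2$ approximation under insertions alone needs $\Omega(n^{1-\delta})$ amortized update time. They left open whether their bounds can be bypassed, and suggested two routes: giving up explicitness, and restricting the class of graphs.

Their bound counts changes to the output. It therefore does not apply to an \emph{implicit} algorithm, which only has to return an estimate of $\pi_v$ when $v$ is queried. This leads to the question studied here: in which graphs is dynamic PageRank computationally hard, and in which is the size of the output the only obstacle? We give an answer for every class that is defined by the underlying undirected graph and closed under taking subgraphs.

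\subsection{Our contributions}

Our results are stated in terms of shallow minors~\cite{NO12}. A \emph{depth-$r$ minor} of a graph is obtained from a subgraph by contracting disjoint connected sets of radius at most $r$. We write $\nabla_r(G)$ for the largest ratio of edges to vertices in a depth-$r$ minor of $G$. For directed graphs, these notions and membership in a class refer to the underlying simple undirected graph. Edge directions and multiplicities are arbitrary, as long as the multiplicities are polynomially bounded.

\subsubsection{Polylogarithmic Update and Query Time}

Our main result is the following data structure, which we analyze in Section~\ref{sec:polylog}.

\begin{restatable}{theorem}{thmmain}\label{thm:main}
Let $\eps,\alpha\in(0,1)$ and $L=\lceil \eps^{-1}\ln(2n/(\eps\alpha))\rceil$. There is a deterministic data structure for a fully dynamic directed graph $G$ that answers PageRank queries with a $1+\alpha$ multiplicative approximation, and Personalized PageRank queries for any pair of vertices with additive error $\eps\alpha/n$. If $\nabla\ge1$ and $\nabla_L(G)\le\nabla$ at all times, then initialization and any $q$ updates and queries take
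\[
(n+q)\cdot(\nabla L)^{O(1)}
\]
time in total. The exponent is an absolute constant, and $\nabla$ need not be known.
\end{restatable}

A class has \emph{polynomial expansion} if $\nabla_r$ is bounded on it by a polynomial in $r$. Planar graphs and graphs excluding a fixed minor have $\nabla_r=O(1)$. More generally, every subgraph-closed class with balanced separators of size $O(n^{1-\delta})$, for some $\delta>0$, has polynomial expansion~\cite{DN16}.

\begin{corollary}\label{cor:polylog}
On every class of polynomial expansion, fully dynamic $1+\alpha$ approximate PageRank queries can be supported deterministically in $(n+q)\cdot\poly(\log(n/\alpha)/\eps)$ total time.
\end{corollary}

Any insertion that keeps the graph in the class is allowed. The data structure is given no embedding, decomposition or fixed host graph. Since it is deterministic, it works against an adaptive adversary, and for constant $\eps$ it remains polylogarithmic even when $\alpha=1/\poly(n)$. The bounds are amortized, and the exponent, which we have not optimized, is large.

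The method is not specific to PageRank. Call a semiring \emph{positive} if sums and products of nonzero elements are nonzero. Examples are the nonnegative rationals and the $(\min,+)$ semiring, for which the next theorem gives exact hop-bounded distances.

\begin{restatable}{theorem}{thmwalks}\label{thm:walks}
Let $W$ be the weighted adjacency matrix of a directed graph $G$ over a positive semiring, and let $L,\nabla\ge1$. Suppose that $\nabla_L(G)\le\nabla$ at all times. A deterministic data structure can process $q$ changes of entries of $W$ and queries for entries of $W,W^2,\dots,W^L$ using $(n+q)\cdot(\nabla L\log n)^{O(1)}$ time and semiring operations, including equality tests.
\end{restatable}

The point is the polynomial dependence on $L$. PageRank depends on walks of logarithmic length, so even a factor of $2^{L}$ would be polynomial in $n$.

The data structure keeps $O(\log n)$ nested sets of terminals, together with sums over the walks between terminals. When two terminals first become connected, it records one path between them. A vertex that lies on $\theta$ recorded paths is moved into the next set. We prove that in the absence of dense shallow minors, the number of recorded paths per terminal grows only like $\sqrt\theta$. Each move consumes $\theta$ paths, so for polylogarithmic $\theta$ the moves are rare and the sets shrink geometrically. All recorded paths lie in the input graph, and hence no loss in sparsity accumulates from one level to the next.

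\subsubsection{A Dichotomy for Subgraph-Closed Classes}

For a class $\cC$, let $\omega_\cC(r)$ be the supremum of all $h$ such that $K_h$ is a depth-$r$ minor of a graph in $\cC$. We call $\cC$ \emph{subexponential} if $\omega_\cC(r)=2^{o(r)}$. In Section~\ref{sec:subexp} we show that this condition is enough for our data structure to be fast.

\begin{restatable}{theorem}{thmsubexp}\label{thm:subexp}
Let $\cC$ be a subexponential class, and fix $\eps\in(0,1)$ and $c>0$. On $\cC$, fully dynamic $1+n^{-c}$ approximate PageRank queries can be supported deterministically in $(n+q)\cdot n^{o(1)}$ total time.
\end{restatable}

We complement this with a lower bound for all remaining subgraph-closed classes. An arbitrary class may contain hard graphs of only a few sizes, and they may be difficult to find. We therefore assume that the Online Matrix-Vector (OMv) problem~\cite{HKNS15} is hard in all large dimensions, even with a short advice string (Hypothesis~\ref{hyp:omv}).

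\begin{restatable}{theorem}{thmlower}\label{thm:lower}
Assume Hypothesis~\ref{hyp:omv}, and let $\cC$ be a subgraph-closed class that is not subexponential. There are $\gamma,\eps_0>0$ such that no algorithm with polynomial preprocessing time supports fully dynamic PageRank queries on $\cC$ in $O(n^\gamma)$ amortized time per operation, in either of the following settings:
\begin{enumerate}
\item[(a)] $\eps\in(0,1)$ is any constant, and the answers are $1+n^{-c}$ approximations, for a suitable constant $c=c(\cC,\eps)$;
\item[(b)] $\eps\le\eps_0$ is a positive constant, and the answers are within a factor $n^{1/20}$ of the true values.
\end{enumerate}
This holds without parallel edges, and for randomized algorithms against an oblivious adversary.
\end{restatable}

Thus, under the hypothesis and for every constant $\eps$, a subgraph-closed class admits $n^{o(1)}$ amortized time at every inverse-polynomial accuracy if and only if it is subexponential. It remains open whether the upper bounds can be made worst-case.

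\subsection{Related Work}

Bahmani et al.~\cite{BCG10} obtain polylogarithmic update time for edges arriving in random order. Jayaram et al.~\cite{JLMOS24} obtain it for undirected graphs, and for constant $L_1$ error under only insertions or only deletions. These algorithms are randomized, assume an oblivious adversary, and depend at least polynomially on $1/\alpha$. A query can also be answered from scratch by a local algorithm~\cite{WWWY24,BJTWY25}. For constant error, the worst-case bound of~\cite{WWWY24} is $O(n^{3/4})$ on graphs with $O(n)$ edges. We are not aware of an earlier subpolynomial bound for multiplicative PageRank queries in fully dynamic planar digraphs.

Peng, Sachdeva, Yang and Zhao~\cite{PSYZ26} study queries for the stationary distribution of a rapidly mixing dynamic digraph. They give fast randomized algorithms when this distribution is nearly uniform, and an $n^{1/2-o(1)}$ lower bound under OMv in general. Our reduction uses the same arrangement of out-trees and in-trees as theirs. The additional work is to find this arrangement inside an arbitrary shallow clique minor, whose trees may be very unbalanced.

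In classes of bounded expansion, Dvo\v{r}\'ak and T\r{u}ma~\cite{DT13} count copies of a fixed $k$-vertex graph with amortized update time $(\log n)^{O(k^2)}$. See also~\cite{KK06} for bounded distances in planar graphs and~\cite{BNPZ26} for domination and independence. These methods are designed for constant radius. Separator-based dynamic algorithms handle unbounded radius, for example for effective resistances~\cite{GHP18} and reachability~\cite{KW26}, but take polynomial time per operation.

\subparagraph{Further related work.}
Several of our ingredients come from earlier work. Turning the endpoints of an operation into terminals, and rebuilding the levels of a hierarchy at different rates, are standard for dynamic vertex sparsifiers~\cite{DGGP19,CGHPS20}. Probst Gutenberg and Wulff-Nilsen~\cite{PW20} set aside vertices that lie on too many stored paths in order to maintain shortest paths. Our bound on the number of recorded paths combines sampling in the style of Clarkson and Shor~\cite{CS89} with the idea, used by Korhonen and Lokshtanov~\cite{KL24}, of extracting a minor from a subdivision in which only adjacent edges may collide. Lemma~\ref{lem:clique} also follows from a theorem of Dvo\v{r}\'ak~\cite{Dvo07}; we include a short proof.

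\subsection{Necessity of Both Relaxations}

Excluding a minor does not help an explicit algorithm. The hard instance of~\cite{JLMOS24} becomes a forest after its two star centers are removed. It therefore has treewidth at most $3$ and no $K_5$ minor. On these very instances, explicit maintenance takes $\Omega(n^{1-\delta})$ time per update, while Corollary~\ref{cor:polylog} gives polylogarithmic time.

Conversely, an implicit representation does not give subpolynomial time in all sparse graphs. Replacing each vertex of $K_h$ by a binary tree shows that graphs of maximum degree $3$ do not form a subexponential class. So Theorem~\ref{thm:lower} applies to them, and the boundary is neither bounded expansion nor nowhere denseness. This class also explains why part~(b) requires a small $\eps$. At most $4^j$ walks of length $j$ end at a given vertex, allowing for loops. For constant $\eps>3/4$, a constant-factor approximation can thus be read from a neighborhood of constant size.

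\subsection{Organization of the Paper}

Section~\ref{sec:prelim} fixes notation and states the hardness assumption. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:dag} develops a data structure for path sums in acyclic graphs. Section~\ref{sec:polylog} relates its running time to shallow minors and applies it to PageRank. Section~\ref{sec:subexp} completes the dichotomy.

\section{Preliminaries}\label{sec:prelim}

Let $G$ be a directed graph on a fixed set of $n\ge2$ vertices. We write $W(u,v)\le\poly(n)$ for the number of edges from $u$ to $v$, and $\deg(u)=\sum_vW(u,v)$. The initial graph is given by the nonzero entries of $W$, and an update changes one entry. A vertex with no outgoing edge is treated as having a self-loop.

A \emph{discounted walk} stops before each step with probability $\eps$, and otherwise follows a uniformly random outgoing edge. The \emph{Personalized PageRank} $\pi(u,v)$ is the probability that a discounted walk from $u$ stops at $v$. It is standard that
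\begin{equation}\label{eq:pagerank}
\pi_v=\frac1n\sum_u\pi(u,v)\ \ge\ \frac{\eps}{n}.
\end{equation}
We work on a word RAM, and assume that $\eps$ and $\alpha$ are rationals with $O(L)$ bits.

The \emph{density} of a nonempty simple undirected graph $H$ is $|E(H)|/|V(H)|$. A \emph{depth-$r$ model} of $H$ in $G$ assigns disjoint \emph{branch sets} $B_a\subseteq V(G)$ to the vertices of $H$. Each $B_a$ must induce a connected graph of radius at most $r$, and an edge of $G$ must join $B_a$ to $B_b$ whenever $ab\in E(H)$. Such a model exists exactly when $H$ is a depth-$r$ minor of $G$. The \emph{$1$-subdivision} of $H$ replaces each edge by a two-edge path through a new \emph{middle} vertex. The \emph{interior} of a path consists of its vertices other than its two endpoints.

In the OMv problem of dimension $m$, we receive a Boolean $m\times m$ matrix $\bM$ and then $m$ Boolean vectors $\bv$. Each Boolean product $\bM\bv$ must be returned before the next vector arrives.

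\begin{hypothesis}\label{hyp:omv}
There is no $\delta>0$ and no randomized algorithm that, for infinitely many $m$, solves OMv of dimension $m$ in $O(m^{3-\delta})$ time with error probability at most $1/3$, given $m$ bits of advice that depend only on $m$.
\end{hypothesis}

The usual OMv hypothesis~\cite{HKNS15} excludes only algorithms that work for all $m$ without advice.

\section{Lower Bound}\label{sec:lower}

We encode a matrix-vector product inside a shallow model of a large clique. The difficulty is that a walk must be split among many destinations using whatever trees the model provides. The following lemma finds a balanced part in any shallow tree with many leaves. Let $\zeta(s)=\sum_{j\ge1}j^{-s}$, and note that $\zeta(s)\to1$ as $s\to\infty$. A \emph{pruning} of a rooted tree is a union of some of its root-to-leaf paths.

\begin{lemma}\label{lem:tree}
Let $s,k\ge2$ be integers. Every rooted tree with depth at most $d$ and at least $\zeta(s)^dk^s$ leaves has a pruning with exactly $k$ leaves, in which a uniformly random descent from the root reaches each leaf with probability at least $1/(2k)$.
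\end{lemma}

\begin{proof}
We prove the following by induction on $d$. If $x>1$ is real and the tree has $\ell\ge\zeta(s)^dx^s$ leaves, then in some pruning the product of the out-degrees along every root-to-leaf path lies in $[x,2x)$. The leaf itself is omitted from the product.

Since $\ell>1$, the root has children. Let $\ell_1\ge\ell_2\ge\cdots$ be the numbers of leaves in their subtrees. Some $j$ satisfies $\ell_j\ge\ell/(\zeta(s)j^s)$, as otherwise these numbers sum to less than $\ell$. If $j\ge x$, keep $\lceil x\rceil$ children and one path below each. If $j<x$, each of the first $j$ subtrees has at least $\zeta(s)^{d-1}(x/j)^s$ leaves. Keep these subtrees and apply induction to each of them with $x/j$.

For $x=k$, every leaf of the pruning has probability in $(1/(2k),1/k]$, so there are at least $k$ leaves. Pruning down to exactly $k$ leaves can only increase their probabilities.
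\end{proof}

Let $\cC$ be subgraph-closed and not subexponential. There are $\eta>0$ and infinitely many $r$ such that some $G\in\cC$ contains a depth-$r$ model of $K_h$ with $h=\lceil2^{\eta r}\rceil$. Fix an integer $s\ge2$ with $\zeta(s)\le2^{\eta/12}$. Take a sufficiently large such $r$, and set
\[
k=\lfloor h^{1/(4s)}\rfloor\le h^{1/8}.
\]
Then $\zeta(s)^{3r}k^s\le\sqrt h$, so Lemma~\ref{lem:tree} applies to all trees with depth at most $3r$ and at least $\sqrt h$ leaves.

\paragraph{The Graph.}
We orient a subgraph of $G$ using two gadgets. A branch set is \emph{fresh} if the construction has not used it yet.

A \emph{splitter} starts at a vertex $x$ of a branch set $B$. Take $\lceil\sqrt h\rceil$ fresh branch sets and one edge from $B$ to each. A breadth-first tree of $B$ rooted at $x$ connects $x$ to these edges. This gives an out-tree of depth at most $2r+1$ whose leaves lie in the fresh sets. The splitter is the pruning of this tree given by Lemma~\ref{lem:tree}.

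A \emph{collector} starts at several vertices in distinct branch sets and ends at a vertex $y$ of a fresh branch set $B$. From each starting vertex, it follows a shortest path inside that vertex's branch set to an edge leading to $B$. It crosses this edge and follows a fixed breadth-first tree of $B$ towards $y$. The result is an in-tree of depth at most $4r+1$.

The directed graph $\Gamma$ consists of four parts.
\begin{enumerate}
\item A collector from $\lceil h/2\rceil$ \emph{sources} in distinct branch sets to a vertex $y$, followed by an edge from $y$ to a vertex $x_0$ of a fresh branch set. We choose $y$ so that this edge exists.
\item A splitter from $x_0$, with leaves $x_1,\dots,x_k$.
\item For each $j\in[k]$, a splitter from $x_j$, with leaves $x_{1j},\dots,x_{kj}$.
\item For each $i\in[k]$, a collector from $x_{i1},\dots,x_{ik}$ to a vertex $t_i$.
\end{enumerate}
We use $\lceil h/2\rceil+O(k\sqrt h)\le h$ branch sets. All subgraphs of $\Gamma$ belong to $\cC$. The number $n$ of vertices of $\Gamma$ satisfies $h/2\le n=O(h\log h)$, and $\Gamma$ has $O(n)$ edges.

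\paragraph{Update Sequence.}
Given a Boolean $k\times k$ matrix $\bM$, we keep the edge entering $x_{ij}$ if and only if $\bM_{ij}=1$. When a vector $\bv$ arrives, we use at most $k$ updates to make the edge entering $x_j$ present if and only if $\bv_j=1$. We then query $t_1,\dots,t_k$.

\begin{lemma}\label{lem:gap}
Let $c_0=(17/\eta)\log_2(1/(1-\eps))$, and let $b_i$ be the value of $n\pi_{t_i}$ for $\bv=0$. If $(\bM\bv)_i=0$, then $n\pi_{t_i}=b_i$. Otherwise $n\pi_{t_i}\ge(1+h^{1/3-c_0})\,b_i$.
\end{lemma}

\begin{proof}
The only edge leaving $t_i$ is a self-loop. By~\eqref{eq:pagerank}, $n\pi_{t_i}$ is the sum over all $u$ of the probability that a discounted walk from $u$ reaches $t_i$. The contribution of the $O(k^2r)$ vertices of parts 3 and 4 does not depend on $\bv$. If $(\bM\bv)_i=0$, no other vertex can reach $t_i$. This proves the first claim, and shows that $b_i=O(h^{1/4}\log h)$.

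If $\bM_{ij}=\bv_j=1$, every source has a path to $t_i$ through $x_j$ and $x_{ij}$ with at most $12r+5\le17r$ edges. This path branches only in two splitters, and deleting other edges only makes it more likely. So the sources contribute at least
\[
\frac h2\cdot\frac{(1-\eps)^{17r}}{4k^2}\ \ge\ \frac{h^{3/4-c_0}}8,
\]
which is at least $h^{1/3-c_0}b_i$ for large $h$.
\end{proof}

\thmlower*

\begin{proof}
Suppose that the answers are within a factor $\rho$ of the true values, where $\rho^4<1+h^{1/3-c_0}$. By Lemma~\ref{lem:gap}, $(\bM\bv)_i=1$ exactly when the answer for $t_i$ exceeds $\rho^2$ times the answer for $t_i$ at $\bv=0$.

The condition on $\rho$ holds in both settings when $h$ is large. In (a), take $c=c_0+1$ and $\rho=1/(1-n^{-c})$. Then
\[
\rho^4\le1+10n^{-c}<1+(2n)^{-c_0}\le1+h^{1/3-c_0}.
\]
In (b), choose $\eps_0$ so that $c_0\le1/12$. Then $\rho^4=n^{1/5}<h^{1/4}\le h^{1/3-c_0}$.

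Let $\gamma=1/(10s)$, so that $n^\gamma=O(\sqrt k)$. Suppose that a data structure processes $q$ operations in $O(n^a+qn^\gamma)$ time, for an integer $a\ge2$, and answers each query correctly with probability at least $2/3$. We solve OMv of dimension $m=kn^a$. The advice is a description of $\Gamma$, which takes $O(n\log n)\le m$ bits.

Cut the matrix into $(m/k)^2$ blocks of size $k\times k$. For each block, run $O(\log m)$ independent copies of the data structure and take medians of their answers. With high probability all medians are accurate. For each vector, we compute the block products as above and combine them by disjunction. Each copy performs $O(mk)$ operations, so the total time is
\[
O\Big(\frac{m^2}{k^2}\,\big(n^a+mk^{3/2}\big)\log m\Big)=O\Big(\frac{m^3\log m}{\sqrt k}\Big).
\]
Since $k=m^{\Omega(1)}$ and infinitely many $m$ arise, this contradicts Hypothesis~\ref{hyp:omv}.
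\end{proof}

\emph{Remark.} Suppose that the clique models exist for all large $r$ and can be built in $\poly(h)$ time, as for graphs of maximum degree $3$. Given any $m$, we can then take $r$ to be a small multiple of $\log m$ and construct $\Gamma$ ourselves. For such classes the usual OMv hypothesis suffices.

\section{Maintaining Path Sums in Acyclic Graphs}\label{sec:dag}

This section contains the data structure behind all of our upper bounds. It works with an acyclic graph, which will later be obtained by unrolling $G$.

\textbf{Setup.}
Let $X$ be a directed graph on $N\ge2$ \emph{nodes}. Each node has a fixed rank in $\{0,\dots,\Lambda\}$, and edges go from lower to higher rank. Edges have weights $w(a,b)$ in a positive semiring, where weight zero means that the edge is absent. Paths have at least one edge, and the weight of a path is the product of its edge weights. By positivity, the total weight of a set of paths is nonzero exactly when the set is nonempty. An operation names two nodes $a,b$ with $\rank(a)<\rank(b)$. An \emph{update} sets $w(a,b)$, and a \emph{query} asks for the total weight of all paths from $a$ to $b$.

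For a set $A$ and an integer $\theta\ge1$, an \emph{$(A,\theta)$-family} is a set of paths such that
\begin{itemize}
\item all endpoints lie in $A$, and no two paths have the same pair of endpoints;
\item every node lies in the interior of at most $\theta$ of the paths.
\end{itemize}
For an integer $\beta\ge1$, we call $X$ \emph{$\beta$-thin} if every $(A,\theta)$-family in $X$ has at most $\beta\sqrt\theta\,|A|$ paths, for all $A$ and $\theta$. In particular, a $\beta$-thin graph has at most $\beta N$ edges.

\begin{theorem}\label{thm:dag}
If $X$ is $\beta$-thin at all times, a deterministic data structure processes any $q$ operations using $O((N+q)\beta^6\Lambda^6\log^9N)$ time and semiring operations. It does not need to know $\beta$.
\end{theorem}

We assume that $\beta$ is known until the end of the section. Set
\[
D=\lceil\log_2N\rceil,\qquad T_i=2^{D-i}\quad(0\le i\le D),\qquad \theta=\big(12\beta(\Lambda+1)(D+1)\big)^2.
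\]
Number the operations from $0$. An \emph{$i$-phase} consists of $T_i$ consecutive operations, starting at a multiple of $T_i$.

\subsection{Levels and Cells}

Each node $z$ has a \emph{level} $\lambda(z)\in\{0,\dots,D+1\}$, initially $0$. Let $S_i=\{z:\lambda(z)\ge i\}$. For $0\le i\le D$ and $\rank(a)<\rank(b)$, the \emph{cell} $(i,a,b)$ stores two values $I_i(a,b)$ and $F_i(a,b)$. Their \emph{true values} are zero unless $a,b\in S_i$. For $a,b\in S_i$, they are
\begin{align*}
I_i(a,b)&=\text{the total weight of the paths from $a$ to $b$ whose interior avoids }S_i,\\
F_i(a,b)&=\text{the total weight of the paths from $a$ to $b$ whose interior avoids }S_{i+1}.
\end{align*}
With the convention $F_{-1}=w$, the true values satisfy
\begin{align}
I_i(a,b)&=\begin{cases}F_{i-1}(a,b)&\text{if }a,b\in S_i,\\0&\text{otherwise,}\end{cases}\label{eq:I}\\
F_i(a,b)&=I_i(a,b)+\sum_{c:\ \lambda(c)=i}F_i(a,c)\,I_i(c,b).\label{eq:F}
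\end{align}
Here $c$ ranges over nodes with $\rank(a)<\rank(c)<\rank(b)$. Equation~\eqref{eq:F} splits a path at its last interior node in $S_i$, if there is one.

We order the cells by $i$, and then by $\rank(b)-\rank(a)$, breaking ties in a fixed way. The equations of a cell refer only to its own values, to earlier cells and to edge weights. Cells that may need recomputation wait in a priority queue with this order.

Cells are kept in balanced search trees, and a missing cell has value zero. A \emph{term} is a nonzero product $F_i(a,c)I_i(c,b)$ of stored values with $\lambda(c)=i$. We call $c$ its \emph{pivot}. The terms of each cell are kept in a balanced tree that maintains their sum. Whenever a term is inserted, changed or deleted, its cell is enqueued.

The first time in an $i$-phase that $F_i(a,b)$ becomes nonzero, we \emph{register} the cell and record one path counted by $F_i(a,b)$. The cell stays registered until the phase ends, even if its value returns to zero. For each level $i$, a node lists the registered cells of which it is an endpoint. It also has an \emph{$i$-counter}, which counts the recorded paths of level $i$ that contain it, as an endpoint or otherwise. The node is \emph{$i$-saturated} once this counter reaches $\theta$.

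\subsection{Updates and Queries}

Updates and queries are handled by the same procedure, given below. We use the following subroutine to raise the level of a node.

\medskip\noindent
\textsc{Promote}$(z,j)$ does nothing if $\lambda(z)\ge j$. Otherwise it deletes the terms with pivot $z$ and sets $\lambda(z)=j$. Then, for each $i\le D$ such that $z$ has just entered $S_i$, it enqueues $(i,a,b)$ for every registered cell $(i-1,a,b)$ with $z\in\{a,b\}$.

\begin{framed}
\noindent\textbf{Algorithm 1.} Processing an operation on the pair $(u,v)$.
\begin{enumerate}
\item Let $i$ be the smallest index such that an $i$-phase starts now. Lower every node of level above $i$ to level $i$. Erase all cells, terms, registrations and counters of levels at least $i$. Enqueue $(i,a,b)$ for every registered cell $(i-1,a,b)$, or for every edge $(a,b)$ if $i=0$.
\item Call \textsc{Promote}$(u,D+1)$ and \textsc{Promote}$(v,D+1)$.
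\item For an update, change $w(u,v)$ and enqueue $(0,u,v)$.
\item While the queue is nonempty, remove its earliest cell $(i,a,b)$ and \emph{evaluate} it:
\begin{enumerate}
\item Recompute its two values by~\eqref{eq:I} and~\eqref{eq:F}. If a value changes, update the terms in which it is a factor, and enqueue $(i+1,a,b)$ if $i<D$.
\item If $F_i(a,b)\ne0$ and the cell is unregistered, register it. Record a path counted by $F_i(a,b)$ and increment the $i$-counters of its nodes. Call \textsc{Promote}$(z,i+1)$ for each node $z$ that becomes $i$-saturated.
\end{enumerate}
\item For a query, return $F_D(u,v)$.
\end{enumerate}
\end{framed}

A promotion in Step 4(b) may enqueue cells of levels below $i$. These are repaired before the next cell of level $i$ is evaluated. This is what keeps later recorded paths away from the promoted node.

\begin{observation}\label{obs:phase}
During an $i$-phase, after its initial Step 1, the sets $S_i$ and $S_{i+1}$ only grow. At any moment, a pair with an endpoint outside $S_{i+1}$ has had the same weight since the phase began. Between evaluations, every node outside $S_{i+1}$ has $i$-counter less than $\theta$.
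\end{observation}

Indeed, later executions of Step 1 within the phase lower nodes only to levels at least $i+1$. Both endpoints of an updated pair enter $S_{i+1}$, and so does every $i$-saturated node.

\begin{lemma}\label{lem:true}
When a cell is evaluated, all earlier cells hold their true values, and the cell receives its true values. When the queue is empty, all cells hold their true values.
\end{lemma}

\begin{proof}
We maintain the invariant that the stored terms are up to date, and that every cell outside the queue satisfies~\eqref{eq:I} and~\eqref{eq:F} with respect to the stored values. Both claims follow from the invariant by induction along the order of cells. Together with Observation~\ref{obs:phase}, they also show that a nonzero stored cell of level $i$ has both endpoints in $S_i$. Such a cell is registered by the end of the evaluation that makes it nonzero.

Step 1 does not change the equations of levels below $i$. At the other levels all stored values become zero, so only a cell $(i,a,b)$ with $F_{i-1}(a,b)\ne0$ can violate its equations. All such cells are enqueued.

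A promotion of $z$ removes $z$ as a pivot at its old level. It creates no term at the new level, where all cells with endpoint $z$ are still zero. It can affect~\eqref{eq:I} only for a cell $(i,a,b)$ such that $z\in\{a,b\}$ has just entered $S_i$ and $F_{i-1}(a,b)\neq0$. Thus every affected cell is enqueued. Finally, Steps 3 and 4(a) enqueue every cell whose right-hand side they change.
\end{proof}

This lemma also lets us find the path needed in Step 4(b). If $I_i(a,b)\ne0$, recurse on $F_{i-1}(a,b)$. Otherwise take any term, with pivot $c$, and concatenate the paths found recursively for $F_i(a,c)$ and $F_{i-1}(c,b)$. All these cells hold true values. The path has at most $\Lambda$ edges, so this takes $O(\Lambda D\log N)$ time.

\subsection{Bounding the Number of Promotions}

\begin{lemma}\label{lem:size}
For each $i\le D$, at most $R_i=6\beta\sqrt\theta\,T_i$ cells of level $i$ are registered in an $i$-phase, and $|S_i|\le5T_i$ at all times. No node becomes $D$-saturated.
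\end{lemma}

\begin{proof}
We first show that the last two claims hold as long as no bound $R_j$ has been exceeded. A recorded path has at most $\Lambda+1$ nodes. So the number of nodes that become $j$-saturated in one $j$-phase is at most
\[
\frac{(\Lambda+1)R_j}{\theta}=\frac{T_j}{2(D+1)}.
\]
For $j=D$ this is less than $1$.

We have $|S_0|=N\le T_0$. For $i\ge1$, the set $S_i$ is emptied when an $(i-1)$-phase starts. During that phase it receives at most $2T_{i-1}$ endpoints of operations. It also receives $j$-saturated nodes for $j\ge i-1$, and the phase contains $T_{i-1}/T_j$ phases of level $j$. Hence
\[
|S_i|\le2T_{i-1}+\sum_{j=i-1}^{D}\frac{T_{i-1}}{T_j}\cdot\frac{T_j}{2(D+1)}\le\frac52\,T_{i-1}=5T_i.
\]

Now suppose that some bound $R_i$ is exceeded. Consider the first registration at which this happens, before its promotions are carried out. At this moment $|S_i|\le5T_i$ still holds. Look at the paths of level $i$ recorded in the current $i$-phase. They have distinct pairs of endpoints, all in the current set $S_i$. When a path was recorded, its interior nodes were outside $S_{i+1}$, and so had $i$-counters less than $\theta$. Thus every node is interior to at most $\theta$ of these paths.

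At most $T_i$ of the paths consist of a single edge that was updated in the phase. All the other paths existed when the phase began. For a path with at least two edges, this follows from Observation~\ref{obs:phase}, since each of its edges is incident to an interior node. These other paths therefore form an $(S_i,\theta)$-family in one $\beta$-thin graph. In total there are at most $T_i+5\beta\sqrt\theta\,T_i\le R_i$ paths, a contradiction.
\end{proof}

In particular, $S_{D+1}=\{u,v\}$ in Step 5. As $X$ is acyclic, the interior of every path from $u$ to $v$ avoids this set. By Lemma~\ref{lem:true}, queries are answered correctly.

\subsection{Bounding the Running Time}

One change to a cell can affect $\theta$ terms. We must rule out that this factor compounds along chains of dependent cells. The next lemma does so by bounding the number of changes directly.

\begin{lemma}\label{lem:changes}
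Fix an $i$-phase and a node $c$. While $\lambda(c)=i$, each cell of level $i$ with endpoint $c$ changes at most $2\theta$ times.
\end{lemma}

\begin{proof}
By Observation~\ref{obs:phase}, the moments of the phase with $\lambda(c)=i$ form an interval. Consider a cell $(i,a,c)$ and two consecutive changes to it in this interval, at moments $t_1<t_2$. Then $a\in S_i$ from $t_1$ on.

For $j\in\{i,i+1\}$, let $\cQ_j(t)$ be the set of paths from $a$ to $c$ at moment $t$ whose interior avoids $S_j$. The head of every edge of such a path lies outside $S_{i+1}$, so the edge has not been updated in the phase. Therefore $\cQ_j(t_2)\subseteq\cQ_j(t_1)$, and the common paths have the same weights at both moments. The cell receives its true values at $t_1$ and $t_2$, and these differ. Hence for some $j$ there is a path $P\in\cQ_j(t_1)\setminus\cQ_j(t_2)$.

At moment $t_2$, the interior of $P$ meets $S_j$. Otherwise all heads of its edges would still be outside $S_{i+1}$, the edges would be unchanged, and $P$ would belong to $\cQ_j(t_2)$. Let $z$ be the last interior node of $P$ in $S_j$. For the same reason, the part of $P$ from $z$ to $c$ is present at $t_2$, and its interior avoids $S_{i+1}$. So the true value of $F_i(z,c)$ is nonzero. The cell $(i,z,c)$ is earlier than $(i,a,c)$, and by Lemma~\ref{lem:true} it is already registered.

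Charge the change at $t_2$ to the pair $(z,j)$. The node $z$ entered $S_j$ between $t_1$ and $t_2$, so no pair is charged twice for this cell. Since the $i$-counter of $c$ is less than $\theta$, there are fewer than $\theta$ choices of $z$. Including the first change, this gives at most $2\theta$ changes.

For a cell $(i,c,b)$ the argument is symmetric. It uses tails of edges in place of heads, and the first interior node of $P$ in $S_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dag}]
We count how often cells of level $i$ are enqueued. The count applies to every finite part of the execution, and so it also proves termination. There are three causes.

\emph{Changes of terms.} While $\lambda(c)=i$, at most $\theta$ cells of level $i$ with endpoint $c$ are ever nonzero in the phase. Each changes at most $2\theta$ times by Lemma~\ref{lem:changes}, and each change affects at most $\theta$ terms with pivot $c$. Promoting $c$ deletes at most $\theta^2$ terms. By Lemma~\ref{lem:size}, this gives $O(\theta^3T_i)$ changes of terms per $i$-phase. The same bound covers enumerating them from the lists of registered cells.

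\emph{Step 1 and promotions into $S_i$.} For $i\ge1$, each registered cell of level $i-1$ is used at most three times per $i$-phase: once in Step 1, and once for each endpoint. This gives at most $3R_{i-1}=O(\theta T_i)$ insertions into the queue. For $i=0$ there are at most $\beta N\le\theta T_0$.

\emph{Changes one level below.} Each evaluation at level $i-1$ enqueues at most one cell of level $i$ in Step 4(a). For $i=0$, each update enqueues one cell in Step 3.

There are $\lceil q/T_i\rceil$ phases of level $i$, and $T_i\le2N$. So the total number $E_i$ of insertions at level $i$ satisfies
\[
E_i\le E_{i-1}+O(\theta^3(N+q)),\qquad\text{where }E_{-1}=q.
\]
Hence $\sum_iE_i=O(D^2\theta^3(N+q))$. Each queue operation, change of a term and recomputation costs $O(\log N)$. There are $O(D\theta(N+q))$ registrations, each costing $O(\Lambda D\log N)$ apart from the work already counted. Erasing data and lowering levels are charged to their creation and to promotions. The total is $O((N+q)\theta^3\log^3N)$, as claimed.

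It remains to remove the knowledge of $\beta$. We used thinness only to show that there are at most $\beta N$ edges and at most $R_i$ registrations per $i$-phase. Both conditions can be checked during the execution. Start with $\beta=1$. Whenever a check fails, double $\beta$, restart from the current graph, and repeat the current operation. The guess never exceeds twice the true value, and the costs of the runs form a geometric series.
\end{proof}

\section{Efficient PageRank in Graphs with Sparse Shallow Minors}\label{sec:polylog}

In this section we prove Theorems~\ref{thm:main} and~\ref{thm:walks}. The link to the previous section is the following lemma. In an undirected graph, $(A,\theta)$-families are defined as before, with unordered pairs of endpoints. We may assume throughout that $\nabla$ is an integer.

\begin{lemma}\label{lem:family}
Let $G$ be an undirected graph with $\nabla_L(G)\le\nabla$, where $\nabla\geq 1$. Every $(A,\theta)$-family of paths in $G$, each with at most $L$ edges, has at most $1024\,L\nabla^2\sqrt\theta\,|A|$ paths.
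\end{lemma}

The square root is best possible, as the paths between all pairs of leaves of a star show. We defer the proof to Section~\ref{sec:family}.

\subsection{Unrolling the Graph}

Suppose that $G$ has edge weights $W(u,v)$ and vertex weights $f(v)$. We define an acyclic graph $X$ with a special node $\star$ and $\kappa=2L+2$ copies of each vertex $v$, named
\[
v_0,\ v'_0,\ v_1,\ v'_1,\ \dots,\ v'_{L-1},\ v_L,\ v_\infty.
\]
The node $\star$ has rank $0$, and the copies have ranks $1,\dots,\kappa$ in this order. The weights are
\[
w(\star,v_0)=1,\qquad w(v_j,v'_j)=f(v),\qquad w(u'_j,v_{j+1})=W(u,v),\qquad w(v_j,v_\infty)=1,
\]
for all $j\le L$ for which the nodes exist. Changing one value of $W$ or $f$ takes $L$ updates to $X$. The next lemma also covers the states between these updates, if we apply it to the larger of the underlying graphs before and after the change.

\begin{lemma}\label{lem:thin}
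Suppose that every edge of $X$ between copies of different vertices corresponds to an edge of an undirected graph $G$ with $\nabla_L(G)\le\nabla$. Then $X$ is $O(L^{7/2}\nabla^2)$-thin.
\end{lemma}

\begin{proof}
Take an $(A,\theta)$-family in $X$. At most $|A|$ of its paths start at $\star$, and at most $\kappa|A|$ join two copies of the same vertex. Group the other paths by the unordered pair of vertices whose copies they join. Each group has at most $\kappa^2$ paths.

Choose one path from each group, project it to a walk in $G$, and shorten the walk to a path with the same endpoints. This path has at most $L$ edges. Each of its interior vertices has a copy in the interior of the original path. We obtain an $(A',\kappa\theta)$-family in $G$ with $|A'|\le|A|$. By Lemma~\ref{lem:family}, the original family has at most
\[
(1+\kappa)|A|+\kappa^2\cdot1024\,L\nabla^2\sqrt{\kappa\theta}\,|A|
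\]
paths.
\end{proof}

\thmwalks*

\begin{proof}
Take $f=1$. The entry $W^j(u,v)$ is the total weight of the paths from $u_0$ to $v_j$. Apply Theorem~\ref{thm:dag} with $N=O(nL)$, $\Lambda=2L+2$, and $\beta$ from Lemma~\ref{lem:thin}.
\end{proof}

\thmmain*

\begin{proof}
Choose $b=O(L)$ so that $2^{-b}\deg(v)\le\eps\alpha/(2nL)$ for every possible degree. Let $f(v)$ be $(1-\eps)/\deg(v)$, rounded down to a multiple of $2^{-b}$. We apply Theorem~\ref{thm:dag} to $X$ over the nonnegative dyadic rationals. An update to $G$ changes one value of $f$ and at most two values of $W$, counting a possible self-loop. It therefore takes $O(L)$ updates to $X$.

Let $\tilde\pi(u,v)$ be $\eps$ times the total weight of the paths from $u_0$ to $v_\infty$. This is the probability that a discounted walk from $u$ stops at $v$, under two modifications. The walk is discarded if it attempts more than $L$ steps. Also, at each of its first $L$ steps it is discarded with probability
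\[
(1-\eps)-f(x)\deg(x)\le\frac{\eps\alpha}{2nL},
\]
where $x$ is its current vertex. Consequently,
\[
0\le\pi(u,v)-\tilde\pi(u,v)\le(1-\eps)^{L+1}+\frac{\eps\alpha}{2n}\le\frac{\eps\alpha}n.
\]
A single query from $\star$ to $v_\infty$, scaled by $\eps/n$, returns $\frac1n\sum_u\tilde\pi(u,v)$. By~\eqref{eq:pagerank}, this value lies in $[(1-\alpha)\pi_v,\pi_v]$.

The arithmetic is exact. A path weight is a multiple of $2^{-bL}$ and is at most $n^{O(L)}$, and there are at most $N^{\Lambda}$ paths between two nodes. Since $\log N=O(L)$, all cells, terms and sums of terms have $O(L^2)$ bits. The running time now follows from Theorem~\ref{thm:dag} and Lemma~\ref{lem:thin}.
\end{proof}

Corollary~\ref{cor:polylog} follows by taking $\nabla=\poly(L)$.

\subsection{Proof of Lemma~\ref{lem:family}}\label{sec:family}

We first show that a dense graph contains the $1$-subdivision of a clique or of another dense graph.

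\begin{lemma}\label{lem:subdivision}
Let $k\ge2$ be an integer and $d\ge8k$. Every graph $H$ of density at least $d$ contains, as a subgraph, the $1$-subdivision of $K_k$ or of a graph of density greater than $d/(32k)$.
\end{lemma}

\begin{proof}
Pass to a subgraph of minimum degree at least $d$, with $\nu$ vertices. Make each vertex a \emph{center} independently with probability $p=4k/d\le1/2$. Call a vertex \emph{good} if it is not a center and has at least $k$ neighbors that are centers.

The number of centers adjacent to a vertex is binomial with mean $\mu\ge4k\ge8$. By Chebyshev's inequality, it is less than $k$ with probability at most $4/\mu\le1/2$. So the expected number of good vertices is at least $\nu/4$, while the expected number of centers is $p\nu$. Fix an outcome in which the number of good vertices exceeds $1/(8p)=d/(32k)$ times the number of centers.

Build a graph $J$ on the centers, starting with no edges. For each good vertex $x$ in turn, take $k$ centers adjacent to $x$. If they are pairwise adjacent in $J$, we have found the $1$-subdivision of $K_k$. Otherwise add a missing edge between two of them, with $x$ as its middle vertex. If the first case never occurs, $J$ has one edge for each good vertex, and its density exceeds $d/(32k)$.
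\end{proof}

Now let $\cP$ be a family as in Lemma~\ref{lem:family}.

\textbf{Sampling.}
Sample each vertex of $A$ independently with probability $p=1/(4L\sqrt\theta)$. A path $P\in\cP$ \emph{survives} if
\begin{enumerate}
\item both endpoints of $P$ are sampled;
\item no interior vertex of $P$ is sampled;
\item there is no $Q\in\cP$ whose interior meets the interior of $P$ and whose two endpoints are sampled and distinct from those of $P$.
\end{enumerate}
Given the first condition, the second fails with probability at most $Lp\le1/4$. At most $L\theta$ paths have interiors meeting that of $P$, so the third fails with probability at most $L\theta p^2\le1/16$. Thus $P$ survives with probability at least $p^2/2$.

Let $H$ be the graph on the sampled vertices with an edge $ab$ for each surviving path $P_{ab}$. By conditions 2 and 3, the paths of two edges of $H$ with no common endpoint are vertex-disjoint.

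\textbf{Extracting a minor.}
We claim that if $H$ contains the $1$-subdivision of a graph $J$, then $J$ is a depth-$L$ minor of $G$. Start with $B_a=\{a\}$ for each $a\in V(J)$. Consider an edge $ab$ of $J$ with middle vertex $x$. Follow $P_{ax}$ from $a$ to its first vertex $y$ on $P_{bx}$. This vertex exists because both paths contain $x$, and $y\ne a$ by condition 2. Add to $B_a$ the vertices of $P_{ax}$ before $y$. Add to $B_b$ the part of $P_{bx}$ from $b$ to $y$. These two pieces are disjoint and are joined by an edge.

Pieces added to different branch sets for different edges of $J$ lie on paths $P_{ax}$ and $P_{a'x'}$ with $a\ne a'$ and $x\ne x'$. Middle vertices are not vertices of $J$, so these paths have no common endpoint and are disjoint. By condition 2, no piece added to $B_a$ contains another vertex of $J$. Finally, $B_a$ is a union of paths from $a$ with at most $L$ edges. This proves the claim.

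\textbf{Counting.}
Suppose that $H$ has density at least $d=128\nabla^2$. Apply Lemma~\ref{lem:subdivision} with $k=2\nabla+2\le4\nabla$. The density of $K_k$ exceeds $\nabla$, and $d/(32k)\ge\nabla$. In either case the claim gives a depth-$L$ minor of $G$ of density greater than $\nabla$, which is impossible.

So $|E(H)|\le128\nabla^2|V(H)|$ in every outcome. Taking expectations gives $p^2|\cP|/2\le128\nabla^2p|A|$, that is, $|\cP|\le1024\,L\nabla^2\sqrt\theta\,|A|$. \qed

\section{Subpolynomial Time in Subexponential Classes}\label{sec:subexp}

Our lower bound uses shallow clique minors, while our algorithm depends on the density of arbitrary shallow minors. Iterating Lemma~\ref{lem:subdivision} closes this gap.

\begin{lemma}\label{lem:clique}
For every $\delta\in(0,1]$ there are $\delta',c'>0$ such that the following holds for all sufficiently large $n$ and all $r$. Every $n$-vertex graph $G$ with $\nabla_r(G)\ge n^\delta$ has a clique on $\lfloor n^{\delta'}\rfloor$ vertices as a minor of depth at most $c'(r+1)$.
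\end{lemma}

\begin{proof}
Let $t=\lceil2/\delta\rceil+1$, $\delta'=\delta/(4t)$, $k=\lfloor n^{\delta'}\rfloor$, and $d_j=n^\delta/(32k)^j$. For large $n$ and all $j\le t$, we have $d_j\ge n^{\delta/2}\ge8k$.

Let $H_0$ be a depth-$r$ minor of $G$ of density at least $d_0$. For $j=0,\dots,t-1$, apply Lemma~\ref{lem:subdivision} to $H_j$ with parameters $k$ and $d_j$. Unless we find the $1$-subdivision of $K_k$, we find that of a graph $H_{j+1}$ of density at least $d_{j+1}$. Each edge of $H_{j+1}$ has its own middle vertex in $H_j$, so
\[
|V(H_{j+1})|\le|V(H_j)|\cdot n^{-\delta/2}.
\]
This cannot happen $t$ times, because $n^{1-t\delta/2}<1$. Hence some $H_j$ with $j<t$ contains the $1$-subdivision of $K_k$.

If a depth-$\rho$ minor of $G$ contains the $1$-subdivision of $J$, then $J$ is a depth-$(3\rho+1)$ minor of $G$. To see this, merge the branch set of each middle vertex into that of one of its two neighbors. It follows that $K_k$ is a minor of $G$ of depth at most $3^t(r+1)$.
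\end{proof}

\thmsubexp*

\begin{proof}
Apply Theorem~\ref{thm:main} with $\alpha=n^{-c}$, so that $L=O(\log n)$. Fix $\delta\in(0,1]$. If a large $n$-vertex graph $G\in\cC$ has $\nabla_L(G)\ge n^\delta$, Lemma~\ref{lem:clique} gives
\[
\lfloor n^{\delta'}\rfloor\le\omega_\cC\big(c'(L+1)\big)=2^{o(\log n)}.
\]
This is false once $n$ exceeds a threshold that does not depend on $G$. Hence $\nabla_L(G)\le n^{o(1)}$ uniformly over the $n$-vertex graphs of $\cC$, and the total time is $(n+q)\cdot n^{o(1)}$.
\end{proof}

\end{document}
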